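# How Many Networks Are Needed for Community Detection with Locally Dependent Connectivity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation among within-community edges can reveal communities that the edge means do not. We determine how much it reveals when the correlated pairs are unknown and the dependency graph of the edges has bounded degree. We observe $M$ independent networks on $N$ nodes, with a fixed number of communities of linear size. Between-community edges are independent with mean $q$. Each within-community edge has mean $p$, comparable to $q$, and correlation at least $\rho$ with some other edge of its community. For known $p,q,\rho$ we give an explicit quantity $\Gamma$ such that the minimax misclassification rate is $\exp\{-\Theta(N\Gamma)\}$, up to constant factors, whenever $\Gamma\le1/2$. For $p=q$ and fixed $\rho$ we obtain sharp thresholds for $M$. If $p$ is fixed, the threshold is $c^*\log N$ with an explicit $c^*$. If $p=N^{-\alpha}$, it is $N^{\beta^*+o(1)}$, where $\beta^*=\min_{k\ge1}\max(1/k,\alpha-1/k)$ is a staircase with infinitely many steps. Above these thresholds a polynomial-time method recovers every membership. Below them no method beats random guessing in the worst case.

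**Keywords:** Bahadur representation, dependency graph, minimax lower bound, soft covering, stochastic block model.

## 1. Introduction

The stochastic block model (SBM) separates communities through the means of independent edges. Yuan and Qu [18] observed that, given several networks, correlation among within-community edges is a second source of information. They built an approximate likelihood from a truncated Bahadur representation, and showed numerically that it finds communities when the means are nearly identical. This raises the question of how much the correlation could deliver to any method.

Earlier work on such limits falls into three groups. The first assumes independent edges, where the minimax rate is known for one network [19] and for several [14]. The second allows dependence within communities and proves upper bounds [15, 18]. The third concerns database alignment, where one recovers [2] or detects [13] a hidden matching between correlated vectors. Our problem lies between these two tasks. The communities carry about $N$ bits, so detecting the dependence is too little, and learning it is more than is needed.

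In this paper, we answer the question when each edge depends on a bounded number of others. In the notation of [18], the correlation density is then $\lambda\asymp N^{-2}$. At this density Theorem 5.2 of [18] asks for $M\gtrsim N^2$ networks and gives an exponent of order $M/N$ per misclassified node. Its conditions differ from ours, as Section 2 explains. We show that for edge means $1/2$ the true exponent near the threshold has order $(1+\rho^2)^M/N$. Logarithmically many networks are therefore necessary and sufficient.

Our contributions are as follows. First, we prove a lower bound for all estimators and attain it up to constants in the exponent. The bounds are uniform in $M$, in $\rho$ and in the edge density, provided the two means are comparable and $\Gamma\le1/2$. Second, for equal means and fixed $\rho$ we find the sharp number of networks. In dense networks it is at most half the number needed to identify the correlated pairs. In networks of bounded average degree it is $N^{1/2+o(1)}$, although at that point almost every node pair has never been connected. Third, we reach these thresholds in polynomial time, using the values of $p,q,\rho$ and a bound on the degree, but not the dependence pattern.

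Our lower bounds use the viewpoint of soft covering [7, 12], and the cycle expansion of second moments familiar from [13, 17]. Our upper bounds use the colouring of dependency graphs [8], the counting argument of [19], and the analyses of semidefinite programs in [4, 6]. The step that connects these tools is a decomposition of dependent edge scores into a bounded number of martingales.

Section 2 gives the model. Sections 3 and 4 construct the scores and the algorithm. Section 5 states the results, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Background and Notation

Let $\mathcal E$ be the set of the $T=\binom N2$ node pairs, which we call edges. We observe i.i.d. networks $Y^1,\dots,Y^M\in\{0,1\}^{\mathcal E}$ with true membership $z^*\in\{1,\dots,K\}^N$. A *dependency graph* is a graph with vertex set $\mathcal E$ such that $(Y^1_e)_{e\in F}$ and $(Y^1_e)_{e\in F'}$ are independent whenever $F,F'$ are disjoint and not adjacent.

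Fix $K\ge2$, $0<\kappa<1/K$, $\tau\ge1$ and an integer $D\ge3$. The parameters $M$, $p,q\in(0,1)$ and $\rho\in(0,1]$ may depend on $N$. Let $\mathcal P$ be the class of memberships and laws satisfying the following conditions.

**(A1).** Every community has at least $\kappa N$ nodes.

**(A2).** Within-community edges have mean $p$ and between-community edges have mean $q$. Both $q/p$ and $(1-q)/(1-p)$ lie in $[1/\tau,\tau]$.

**(A3).** There is a dependency graph of maximum degree at most $D$ in which between-community edges are isolated. All correlations are nonnegative. Each within-community edge has correlation at least $\rho$ with another edge of its community.

Unlike condition (C1) of [18], (A2) permits equal means and sparse networks. Condition (A3) replaces their (C3), which limits the number of positive third and fourth moments. We use a dependency graph because two independent correlated pairs already have a positive fourth moment.

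Let $\ell(z,z^*)$ be the fraction of misclassified nodes, minimized over permutations of the labels. The minimax risk is
$$\mathcal R=\inf_{\hat z}\sup_{\mathcal P}E\,\ell(\hat z,z^*).$$
Positive constants $c,C$ depend only on $K,\kappa,\tau,D$ and may change between occurrences.

## 3. Methodology

### 3.1. Information in a hidden pair

Call $y_e=(Y_e^1,\dots,Y_e^M)$ the *profile* of $e$. Its law is $\pi=\mathrm{Bern}(p)^{\otimes M}$ within communities and $\nu=\mathrm{Bern}(q)^{\otimes M}$ between them. By the Bahadur representation [1], two within-community edges with correlation $\rho$ have joint law $P_\rho=L\cdot(\pi\otimes\pi)$, where
$$L(x,y)=\prod_{m=1}^M(1+\rho\hat x_m\hat y_m),\qquad \hat x_m=\frac{x_m-p}{\sqrt{p(1-p)}}.$$
Write $E_\rho$ for expectation under $P_\rho$, and define
$$\delta=E_\rho\min(L/T,1),\qquad \chi=\frac{M(p-q)^2}{p(1-p)},\qquad \Gamma=\min(\delta+\chi,1).\tag{3.1}$$
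The term $\chi$ is the usual marginal information per edge. The term $\delta$ measures how visible the partner of an edge is among about $T$ candidates. Each node has about $N$ edges, so a visibility of order $1/N$ will be enough.

### 3.2. Edge scores

Put $\phi=\min(L/T,1)$, $m(x)=\int\phi(x,y)\pi(dy)$, and
$$g(x,y)=\phi(x,y)-m(x)-m(y)+\textstyle\int m\,d\pi.$$
Let $B=D^2+2$, $A=960B$, $A_1=2AB+1$ and $\eta=(30B)^{-3}$. The score of $e$ is
$$W_e=\begin{cases}\min\Big\{\sum_{f\ne e}g(y_e,y_f),\,A_1\Big\}-\delta/2,&\chi\le\eta\delta,\\[4pt] \dfrac{\pi(y_e)-\nu(y_e)}{\pi(y_e)+\nu(y_e)},&\chi>\eta\delta.\end{cases}\tag{3.2}$$
The first score asks whether $e$ has a partner, without choosing one. The criterion of [18] sums over pairs of edges within each network and then combines networks. In (3.2) we multiply over networks first, which exploits the fact that the same pairs are correlated in every network.

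## 4. Algorithm and Implementation

Let $\hat z$ maximize $\sum_{i<j}W_{ij}\mathbb 1\{z_i=z_j\}$ over $z\in\{1,\dots,K\}^N$. Since this is a combinatorial search, we also study a relaxation. Write $X(z)_{ij}=\mathbb 1\{z_i=z_j\}$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm.

**Algorithm 1**

- **Step 1.** Form the symmetric matrix $W$ from (3.2), with zero diagonal.
- **Step 2.** Let $\hat X$ maximize $\langle W,X\rangle$ subject to $X\succeq0$, $X_{ii}=1$ and $X_{ij}\ge0$.
- **Step 3.** For each $K$-tuple of nodes $(i_1,\dots,i_K)$, form the membership $z_j=\arg\max_k\hat X_{i_kj}$.
- **Step 4.** Among these memberships, return one, $\tilde z$, that minimizes $\|X(z)-\hat X\|_1$.

The value $L(x,y)$ depends only on the $2\times2$ table of counts of $(x_m,y_m)$. Hence $m(x)$, $\int m\,d\pi$ and $\delta$ are sums of $O(M^3)$ terms. For fixed $K$, Algorithm 1 runs in time polynomial in $N$ and $M$, with the usual convention of ignoring numerical precision in Step 2.

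## 5. Theoretical Results

### 5.1. Minimax rate of membership estimation

**Theorem 5.1.** *Under (A1)–(A3), suppose that $N\ge C$ and $\Gamma\le1/2$.*

*(a) We have $\mathcal R\ge c\exp(-CN\Gamma)$.*

*(b) If $N\Gamma\le c\log N$, every estimator $z'$ has $\sup_{\mathcal P}P\{\ell(z',z^*)>0\}\ge1/2$.*

**Theorem 5.2.** *Under (A1)–(A3), the following bounds hold uniformly over $\mathcal P$.*

*(a) $E\,\ell(\hat z,z^*)\le C\exp(-cN\Gamma)$.*

*(b) $E\,\ell(\tilde z,z^*)\le C(N\Gamma)^{-1/2}$ and $P\{\ell(\tilde z,z^*)>0\}\le CN\exp(-cN\Gamma)$.*

Thus consistent estimation is possible if and only if $N\Gamma\to\infty$, and exact recovery begins at $N\Gamma\asymp\log N$. Algorithm 1 achieves both. In the range of Theorem 5.1, dependence improves the order of the independent-edge exponent $N\chi$ exactly when $\delta\gg\chi$.

The next result gives a stronger form of impossibility. It holds even when every within-community edge has exactly one partner, so that the correlation density is homogeneous as in [18]. Put $\delta^+=E_\rho\log(1+L/T)$, and note that $\delta\log2\le\delta^+$.

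**Theorem 5.3.** *Let $p=q$, and let $N\to\infty$ through multiples of $4K$. Draw $z^*$ uniformly among memberships with equal community sizes. In each community, draw a uniform perfect matching of the edges and give the matched pairs independent profiles with law $P_\rho$. Give the remaining edges independent profiles with law $\pi$. If $N\delta^+\log N\to0$, then for every estimator $z'$ and every $\epsilon>0$,*
$$P\{\ell(z',z^*)\le1-1/K-\epsilon\}\to0.$$

### 5.2. Number of networks needed without marginal information

We say that *exact recovery is feasible* if a polynomial-time estimator has $\ell=0$ with probability tending to one, uniformly over $\mathcal P$. We say that *recovery is impossible* if $\liminf\mathcal R>0$ and the conclusion of Theorem 5.3 holds. Define
$$\psi(s)=\log\Big\{p^2\Big(1+\rho\tfrac{1-p}p\Big)^{1+s}+2p(1-p)(1-\rho)^{1+s}+(1-p)^2\Big(1+\rho\tfrac p{1-p}\Big)^{1+s}\Big\},$$
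so that $E_\rho L^s=e^{M\psi(s)}$.

**Corollary 5.4 (dense networks).** *Under (A1)–(A3), fix $p=q$, $\rho$ and $\epsilon>0$, and let*
$$c^*=\max_{1/2\le s\le1}\frac{2s-1}{\psi(s)}.$$
*Exact recovery is feasible if $M\ge(c^*+\epsilon)\log N$. Recovery is impossible if $M\le(c^*-\epsilon)\log N$.*

*Moreover, $c^*=1/\log(1+\rho^2)$ if and only if $\psi'(1)\le2\psi(1)$. For given $\rho$, this inequality fails for all sufficiently small $p$. It holds for $p=1/2$, and in that case $N\delta\sim2(1+\rho^2)^M/N$ whenever $M\sim c^*\log N$.*

It is instructive to compare this with learning the matching in Theorem 5.3, even given $z^*$. The matching has entropy $(2+o(1))\log N$ per pair, and the data supply at most $M\psi'(0)$ nats per pair. Fano's inequality therefore requires $M\ge(2-o(1))\log N/\psi'(0)$. Convexity gives $\psi(s)\ge s\psi'(0)$, so $c^*\le1/\psi'(0)$. The communities need at most half as many networks.

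**Corollary 5.5 (sparse networks).** *Under (A1)–(A3), fix $\rho$, $\alpha>0$ and $\epsilon>0$.*

*(a) Let $p=q=N^{-\alpha+o(1)}$ and*
$$\beta^*=\min_{k=1,2,\dots}\max\Big(\frac1k,\ \alpha-\frac1k\Big).$$
*Exact recovery is feasible if $M\ge N^{\beta^*+\epsilon}$. Recovery is impossible if $M\le N^{\beta^*-\epsilon}$.*

*(b) Let $p=a/N$ and $q=b/N$, with $a,b$ in a fixed compact subset of $(0,\infty)$. If $2\le M=o(N)$, then*
$$N\Gamma\asymp M(a-b)^2+M^2/N.$$

For $2/(k+1)\le\alpha\le2/k$ we have $\beta^*=\min\{1/k,\alpha-1/(k+1)\}$. The exponent thus alternates between slopes one and zero infinitely often. The minimizing index is the number of networks in which an informative pair of edges occurs together. For bounded average degree and $a=b$, consistent estimation is possible exactly when $M/\sqrt N\to\infty$, and exact recovery begins at $M\asymp\sqrt{N\log N}$.

## 6. Discussion

Under bounded-degree dependence, the single quantity $\delta$ measures the value of correlated connectivity at every edge density. The thresholds in Section 5.2 are sharp, but we have not identified the constant in the minimax exponent. When $1\ll N\Gamma\lesssim\log N$, our exponential rate is proved only for the combinatorial estimator. Adaptation to unknown $p,q,\rho$, and dependence among between-community edges, also remain to be studied.

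## APPENDIX: NOTATION AND PROOFS

### A.1. Notation

The Hellinger affinity is $\mathrm{Aff}(P,Q)=\sum\sqrt{PQ}$. It is multiplicative over products, and $\mathrm{TV}^2\le1-\mathrm{Aff}^2$. A test between two equally likely hypotheses errs with probability at least $\mathrm{Aff}^2/4$. For functions of a profile, $\|\cdot\|$ is the $L^2(\pi)$ norm.

A *child* of an edge with profile $x$ receives a profile drawn from $L(x,\cdot)\pi$, conditionally independently of everything else. It has mean $p$, correlation $\rho$ with its parent, and correlation $\rho^2$ with its siblings. The networks remain i.i.d., because $L$ is a product.

Let $\sigma_e=1$ for within-community edges and $\sigma_e=-1$ otherwise. Call a random vector $(\zeta_e)_{e\in\mathcal E}$ *regular* if, for some deterministic order of $\mathcal E$ and some filtration, it is a martingale difference sequence with $|\zeta_e|\le C$ and conditional variances at most $C\Gamma$.

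### A.2. Lemmas

**Lemma 1.** *Let $x_1,\dots,x_t$ be i.i.d. with law $\pi$. Let $f:\{1,\dots,n\}\to\{1,\dots,t\}$ be an independent uniform injection, where $n\le t/2$, and let $y_j$ be a child of $x_{f(j)}$. Let $Q$ be the law of $(x,y)$, and let $\Pi_\nu=\pi^{\otimes t}\otimes\nu^{\otimes n}$. If $\delta\le1/2$, then*
$$\mathrm{Aff}(Q,\Pi_\nu)\ge\exp\big[-n\{(5+T/t)\delta+\tau^2\chi\}\big].$$

*Proof.* Put $L'=L\mathbb 1\{L\le T\}$ and $a=-\log P_\rho(L\le T)$. Since $P_\rho(L>T)\le\delta\le1/2$, we have $a\le2\delta$. Let $\Pi=\pi^{\otimes(t+n)}$, and let $S$ be the probability law with density
$$s=e^{na}E_f\prod_jL'(x_{f(j)},y_j)$$
with respect to $\Pi$. Then $S\le e^{na}Q$, so $\mathrm{KL}(S\|Q)\le na$.

Expand $\int s^2d\Pi$ using independent injections $f,f'$, and join each $y_j$ to $x_{f(j)}$ and $x_{f'(j)}$. The integral factorizes over the resulting paths and cycles. The kernel $L'$ is symmetric and nonnegative, and its rows integrate to at most one. Hence a path contributes at most one, and $L'$ has operator norm at most one on $L^2(\pi)$. A cycle of length $2k$ contributes
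$$\operatorname{tr}(L'^{\,2k})\le\operatorname{tr}(L'^{\,2})=E_\rho[L\mathbb 1\{L\le T\}]\le T\delta.$$
Fix $f$ and reveal $f'(1),f'(2),\dots$ in turn. At each step there are at least $t/2$ choices, and at most one closes a cycle. Therefore
$$\mathrm{KL}(S\|\Pi)\le\log\int s^2d\Pi\le2na+n\log(1+2T\delta/t).$$

Under $S$, each $y_j$ has the same law $\mu\le e^a\pi$. By (A2),
$$\int\log\frac\pi\nu\,d\mu\le\mathrm{KL}(\mu\|\nu)\le\log\sum\frac{\mu^2}\nu\le2a+M\log\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)\le2a+\tau^2\chi.$$
Thus $\mathrm{KL}(S\|\Pi_\nu)\le n(4a+2T\delta/t+\tau^2\chi)$. Jensen's inequality gives $-2\log\mathrm{Aff}(Q,\Pi_\nu)\le\mathrm{KL}(S\|Q)+\mathrm{KL}(S\|\Pi_\nu)$, which proves the claim. ∎

**Lemma 2.** *Assume (A1)–(A3) and $N\Gamma\ge C$. There are a number $\gamma\ge c\Gamma$, an event $G$ with $P(G^c)\le Ce^{-cN\Gamma}$, and a sum $\xi$ of at most $C$ regular vectors, such that on $G$*
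$$\sigma_eW_e\ge\gamma+\xi_e\quad\text{for all }e.$$

*Proof.* Colour the within-community edges with $D^2+1$ colours so that edges at distance one or two in the dependency graph have different colours. Give the between-community edges one further colour. There are $B$ classes. The profiles in a class are i.i.d., and each closed neighbourhood meets each class at most once.

Suppose first that $\chi>\eta\delta$, and put $\Lambda=\sum(\pi-\nu)^2/(\pi+\nu)$. Then $E\sigma_eW_e=\Lambda/2$, $EW_e^2\le\Lambda$ and $|W_e|\le1$. Also $\Lambda\asymp1-\mathrm{Aff}(\pi,\nu)$. For a single network, one minus the affinity has order $(p-q)^2/\{p(1-p)\}$, by (A2). Hence $\Lambda\asymp\min(\chi,1)\asymp\Gamma$. Take $\gamma=\Lambda/2$ and $\xi_e=\sigma_eW_e-\gamma$, and split $\xi$ by colour.

Now suppose that $\chi\le\eta\delta$. Then $\delta\le\Gamma\le2\delta$, and $N\Gamma\ge C$ ensures $T\delta\ge16D$.

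*Step 1: the kernel.* We have $\|\nu/\pi-1\|^2\le e^\chi-1\le2\eta\delta$. Thus every function $h$ satisfies
$$\Big|\int h\,d\nu-\int h\,d\pi\Big|\le\|h\|\sqrt{2\eta\delta}.\tag{A.1}$$
The kernel $g$ integrates to zero against $\pi$ in each argument. Since $0\le m\le1/T$, we have $|g-\phi|\le2/T$ and $\int|g(x,y)|\pi(dx)\le3/T$. In particular, $g$ has operator norm at most $3/T$.

Let $w(y)=T\int\phi(x,y)^2\pi(dx)$. As $T\phi^2\le L\phi$, we have $w\le1$ and $\int w\,d\pi\le\delta$. By (A.1), $\int w\,d\nu\le2\delta$. Consequently, for $\mu\in\{\pi,\nu\}$,
$$T\iint g^2\,d\pi\,d\mu\le4\delta+\frac8T\le5\delta,\qquad\Big\|\int g(\cdot,y)\mu(dy)\Big\|\le\frac{3\sqrt\delta}T.\tag{A.2}$$

*Step 2: the event $G$.* Fix an order on each class. Let $v_1,v_2,\dots$ be the profiles of one class, read forwards or backwards, and put $U_j=\sum_{i\le j}g(\cdot,v_i)$. Always $U_j\ge-2$ and $\int U_j\,d\pi=0$. Apply Doob's $L^2$ inequality at each $x$ to the centred sums. By (A.2),
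$$E\int\max_jU_j^2\,d\pi\le2\cdot4\cdot5\delta+2\cdot9\delta=58\delta.$$

Let $H(u)=|u|\min(|u|,A)$ and $Z=\max_j\int H(U_j)\,d\pi$, so that $EZ\le58\delta$. The function $H$ is $2A$-Lipschitz. Changing one $v_i$ therefore changes $Z$ by at most $12A/T$. The bounded differences inequality [11] gives
$$P(Z>60\delta)\le\exp\{-T\delta^2/(18A^2)\}\le e^{-cN\Gamma}.$$
Let $G$ be the event that $Z\le60\delta$ for all $2B$ choices of class and direction.

*Step 3: martingales.* Given $e$, delete its closed neighbourhood. What remains of each class is an initial segment and a final segment. If nothing was deleted from a class, take its initial segment to be empty. Hence
$$\sum_{f\ne e}g(y_e,y_f)=\sum_{l=1}^{2B}U_{e,l}(y_e)+\sum_{f\sim e}g(y_e,y_f),\tag{A.3}$$
where $f\sim e$ denotes adjacency, and $U_{e,l}$ is a partial sum from the $l$th sequence in Step 2.

Put $A_2=A_1+4B$. Let $h_{e,l}=\min(U_{e,l},A)$ if $\sigma_e=1$, and $h_{e,l}=\min(U_{e,l},A_2)$ otherwise. With $\mu_e$ the law of $y_e$, define
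$$\zeta_{e,l}=\mathbb 1\Big\{\int H(U_{e,l})\,d\pi\le60\delta\Big\}\Big(h_{e,l}(y_e)-\int h_{e,l}\,d\mu_e\Big).$$
We have $h_{e,l}^2\le(A_2/A)H(U_{e,l})$. When the indicator equals one, it follows that $\|h_{e,l}\|^2\le180B\delta$. Then (A.1) gives $\int h_{e,l}^2\,d\mu_e\le C\delta$.

Fix $l$ and a colour class. Order the edges $e$ of that class by the number of terms in $U_{e,l}$. Let $\mathcal F_e$ be generated by the profiles of the earlier edges and the profiles occurring in $U_{e,l}$. These fields increase, because the segments are nested. None of the generating edges is $e$ or a neighbour of $e$, so $y_e$ is independent of $\mathcal F_e$. The function $U_{e,l}$ is $\mathcal F_e$-measurable. Thus $\zeta_{\cdot,l}$, restricted to the class and extended by zero, is regular.

*Step 4: within-community edges.* Choose a partner $e'$ of $e$ with correlation at least $\rho$. It is necessarily a neighbour of $e$. Raising the correlation in one network moves mass from the outcomes $(0,1),(1,0)$ to $(0,0),(1,1)$, where the factor of $L$ is larger. Therefore $\delta_e=E\phi(y_e,y_{e'})\ge\delta$.

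The variable $V_e=(\delta/\delta_e)\phi(y_e,y_{e'})$ lies in $[0,1]$, has mean $\delta$, and has variance at most $\delta$. For fixed colours of $e$ and $e'$, the pairs $\{e,e'\}$ are disjoint and mutually nonadjacent, hence independent. So $(V_e-\delta)$ is a sum of at most $B^2$ regular vectors.

By (A.3) and the choice $A_1=2AB+1$,
$$W_e\ge\sum_lh_{e,l}(y_e)+V_e-\frac{2D}T-\frac\delta2.$$
On $G$ we have $\int h_{e,l}\,d\pi=-\int(U_{e,l}-A)_+\,d\pi\ge-60\delta/A=-\delta/(16B)$. Hence, on $G$,
$$W_e\ge\delta/4+\sum_l\zeta_{e,l}+(V_e-\delta).$$

*Step 5: between-community edges.* Here the last sum in (A.3) is empty. Every $U_{e,l}$ is at least $-2$, so the choice of $A_2$ gives $W_e\le\sum_lh_{e,l}(y_e)-\delta/2$. Since $\int h_{e,l}\,d\pi\le0$, (A.1) shows that on $G$
$$\int h_{e,l}\,d\nu\le\sqrt{360B\eta}\,\delta\le\delta/(8B).$$
Hence $-W_e\ge\delta/4-\sum_l\zeta_{e,l}$ on $G$. The lemma follows with $\gamma=\delta/4$. ∎

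### A.3. Proof of Theorem 5.1

*The prior.* Fix $0<\theta\le\kappa^2/10$ with $(1-\theta)/K>\kappa$. Choose a set $J$ of $u\le\theta N$ *free* nodes, and give them independent uniform labels in $\{1,2\}$. Split the other nodes into $K$ *cores* with known labels, each of size at least $\kappa N$.

Partition the edges inside each core into independent pairs, each consisting of a *root* with law $\pi$ and one child. If one edge is left over, make it a second child of a root that is not used again. For $k=1,2$, select a set $R_k$ of $t=\lceil\kappa^2N^2/5\rceil$ roots in core $k$.

Let $\mathcal E_J$ be the set of edges meeting $J$, so that $|\mathcal E_J|\le t/2$. Draw random maps $f_k:\mathcal E_J\to R_k$, independently of each other and of the labels. If $e\in\mathcal E_J$ lies within community $k$, make it a child of $f_k(e)$. Between-community profiles are i.i.d. with law $\nu$.

Relabel any estimator $z'$ to agree as well as possible with the cores. It then makes at most $N\ell(z',z^*)$ errors on $J$. Indeed, if $\ell<\kappa/2$, the permutation defining $\ell$ is correct on a strict majority of every core, so it is the one chosen. Otherwise $u\le N\ell$.

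*Part (a).* Take $u=\lfloor\theta N\rfloor$, and let $f_1,f_2$ be uniform injections. Dependent groups have at most three edges, so the prior is supported on $\mathcal P$.

Fix $i\in J$. Reveal all other labels, and the values of $f_1,f_2$ on edges not containing $i$. At least $t/2$ roots of each $R_k$ lie outside the revealed image. Their profiles $x^{(k)}$ are i.i.d. with law $\pi$, and $x^{(1)},x^{(2)}$ are independent. Let $n_k\le N$ be the number of other nodes in community $k$.

Apart from the edges joining $i$ to communities 1 and 2, the data have the same law under $z_i^*=1$ and $z^*_i=2$. Given those data, the two conditional laws of the remaining profiles are
$$Q_1(\cdot\mid x^{(1)})\otimes\nu^{\otimes n_2}\qquad\text{and}\qquad\nu^{\otimes n_1}\otimes Q_2(\cdot\mid x^{(2)}),$$
where $Q_k$ is as in Lemma 1. The affinity of the two hypotheses is thus a product of two affinities from Lemma 1, and is at least $e^{-CN\Gamma}$. So node $i$ is misclassified with probability at least $e^{-2CN\Gamma}/4$. Summing over $J$ proves (a).

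*Part (b).* Take $u=\lfloor N^{1/4}\rfloor$, and let all values $f_k(e)$ be independent and uniform. The probability that some root is chosen three times is at most $2(uN)^3/t^2=o(1)$. Otherwise dependent groups have at most four edges, and the law belongs to $\mathcal P$ because $D\ge3$.

Condition on the profiles outside $\mathcal E_J$, which are independent of the free labels. Given the labels, the profiles in $\mathcal E_J$ are now independent. Their law is $\nu$ between communities, and within community $k$ it is
$$\omega_k=t^{-1}\sum_{f\in R_k}L(y_f,\cdot)\pi.$$
By Lemma 1 with $n=1$ and Markov's inequality, with probability at least $3/4$ we have $\mathrm{Aff}(\omega_k,\nu)\ge1-C\Gamma$ for both $k$.

On this event, replace the profiles of the edges inside $J$ by independent draws from $\nu$. This changes the law by at most $Cu\sqrt\Gamma=o(1)$ in total variation. The free nodes then pose $u$ independent testing problems. Each has Bayes error at least $(1-C\Gamma)^{2N}/4\ge N^{-1/8}/4$, provided the constant in $N\Gamma\le c\log N$ is small. All are solved correctly with probability at most $(1-N^{-1/8}/4)^u=o(1)$. The worst-case failure probability is therefore at least $3/4-o(1)$. ∎

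### A.4. Proof of Theorem 5.2

We may assume $N\Gamma\ge C$, since the bounds are trivial otherwise. Apply Lemma 2. The inequality $e^v\le1+v+v^2$ for $|v|\le1$, followed by Hölder's inequality over the regular vectors, gives
$$E\exp\Big(s\sum_ea_e\xi_e\Big)\le\exp\Big(Cs^2\Gamma\sum_ea_e^2\Big)\tag{A.4}$$
for deterministic $|a_e|\le2$ and $|s|\le c$.

Let $F(z)$ be the set of edges on which $X(z)$ and $X^*=X(z^*)$ differ. We claim that
$$|F(z)|\ge(\kappa/K)^2N^2\,\ell(z,z^*).\tag{A.5}$$
In each true community choose a most frequent $z$-label, which is held by at least $\kappa N/K$ of its nodes. If two communities choose the same label, then $|F(z)|\ge(\kappa N/K)^2$. Otherwise the choices form a permutation, so at least $N\ell$ nodes lack the label of their community. Each such node is separated from at least $\kappa N/K$ nodes that hold it. This proves (A.5).

*Part (a).* If $\hat z=z$, then $\sum_{e\in F(z)}\sigma_eW_e\le0$. On $G$ this forces $\sum_{e\in F(z)}\xi_e\le-\gamma|F(z)|$. If $N\ell(z,z^*)=r$, then by (A.4) and (A.5) this has probability at most $e^{-rS}$, where $S=cN\Gamma$.

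There are at most $K!(eKN/r)^r$ such memberships. For $r\ge eKNe^{-S/2}$, their total probability is at most $K!e^{-rS/2}$. Hence
$$E\,\ell(\hat z,z^*)\le eKe^{-S/2}+K!\sum_{r\ge1}e^{-rS/2}+P(G^c)\le Ce^{-cN\Gamma}.$$

*Part (b).* Put $\Delta=\hat X-X^*$. In each community $k$ there is a node $i_k$ whose row of $\Delta$ has $\ell_1$ norm at most $\|\Delta\|_1/(\kappa N)$. With this tuple, Step 3 misassigns $j$ only if $|\Delta_{i_kj}|\ge1/2$ for some $k$. So one candidate satisfies $\|X(z)-X^*\|_1\le C\|\Delta\|_1$. Step 4, the triangle inequality and (A.5) now give
$$\ell(\tilde z,z^*)\le C\|\Delta\|_1/N^2.$$

Let $\Xi$ be the symmetric matrix with entries $\sigma_{ij}\xi_{ij}$ and zero diagonal. The entries of $\hat X$ lie in $[0,1]$, so $\Delta_{ij}=-\sigma_{ij}|\Delta_{ij}|$. Since $\langle W,\Delta\rangle\ge0$, on $G$ we have
$$\gamma\|\Delta\|_1\le\langle\Xi,\Delta\rangle.\tag{A.6}$$

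Grothendieck's inequality (see [6]) states that $|\langle\Xi,X\rangle|\le2\max_{a,b\in\{\pm1\}^N}a^\top\Xi b$ for every $X\succeq0$ with unit diagonal. By (A.4) with $s=c(N\Gamma)^{-1/2}$, the expected maximum is at most
$$(N\log4+Cs^2\Gamma N^2)/s\le CN\sqrt{N\Gamma}.$$
Together with (A.6) and the bound on $P(G^c)$, this proves the first claim.

For the second claim we use the decomposition of [4]. Let $O$ be the orthogonal projection onto the span of the community indicators, and put $\Psi=(I-O)\hat X(I-O)\succeq0$. Then
$$\operatorname{tr}\Psi=-\langle O,\Delta\rangle\le\frac{\|\Delta\|_1}{\kappa N},\qquad\Delta-\Psi=O\Delta+\Delta O-O\Delta O.$$
Since $O$ averages within communities, it follows that
$$\langle\Xi,\Delta\rangle\le\Big(\frac{\|\Xi\|_{\rm op}}{\kappa N}+3\max_{i,j}|(\Xi O)_{ij}|\Big)\|\Delta\|_1.$$
Each $(\Xi O)_{ij}$ is an average of a row over a community. By (A.4), the maximum is at most $\gamma/7$, except with probability $CNe^{-cN\Gamma}$.

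The matrix Freedman inequality [16] concerns a symmetric $N\times N$ martingale started at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $v$. It bounds the probability that the norm exceeds $s$ by $2N\exp\{-s^2/(2v+2bs/3)\}$. For each regular component of $\Xi$ we have $b\le C$, and the quadratic variation is diagonal with entries at most $CN\Gamma$. Thus $\|\Xi\|_{\rm op}\le\kappa N\gamma/2$, except with probability $CNe^{-cN\Gamma}$.

When both bounds and $G$ hold, (A.6) gives $\|\Delta\|_1\le\frac{13}{14}\|\Delta\|_1$. Hence $\Delta=0$. ∎

### A.5. Proof of Theorem 5.3

Consider a community with $2t$ edges. Its matching can be generated by splitting the edges at random into halves, with profiles $x$ and $y$, and then drawing a uniform bijection $f$. By convexity, it suffices to bound the divergence from $\pi^{\otimes2t}$ for a fixed split.

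Apply the chain rule to $y_1,\dots,y_t$ given $x$. In the $j$th term, condition also on $f(1),\dots,f(j-1)$, which can only increase the term. The conditional density of $y_j$ is then the average of $L(x_i,\cdot)$ over the $n=t-j+1$ unused indices.

Given $f$, $x_{f(j)}$ and $y_j$, each other summand $L(x_i,y_j)$ has mean one. As in the soft-covering bound of [7], Jensen's inequality bounds the $j$th term by $E_\rho\log(1+L/n)$. By concavity this is at most $(T/n)\delta^+$. Summing over $n$ and over communities gives
$$I(z^*;Y)\le\max_z\mathrm{KL}(P_{Y\mid z}\|\pi^{\otimes T})\le KT\delta^+(1+\log T)=o(N).$$

Independent uniform labels are exactly balanced with probability at least $(N+1)^{-K}$. By Hoeffding's inequality, every fixed $z$ therefore satisfies
$$P\{\ell(z,z^*)\le1-1/K-\epsilon\}\le K!(N+1)^Ke^{-2\epsilon^2N}.$$
Fano's inequality bounds the probability in the theorem by $\{I(z^*;Y)+\log2\}/\{2\epsilon^2N-O(\log N)\}$, which tends to zero. ∎

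### A.6. Proof of Corollary 5.4

Suppose that $M\le(c^*-\epsilon)\log N$, and let $s$ attain the maximum defining $c^*$. Since $\log(1+v)\le v^s/s$,
$$N\delta^+\le s^{-1}NT^{-s}e^{M\psi(s)}=O(N^{-\epsilon\psi(s)}).$$
Theorems 5.1 and 5.3 show that recovery is impossible.

For feasibility, use only $M=\lceil b\log N\rceil$ networks, where $b=c^*+\epsilon$. Under $P_\rho$, $\log L$ is a sum of $M$ bounded i.i.d. variables. Let $\psi^*$ be their Cramér rate function. Cramér's theorem, Varadhan's lemma [3] and the minimax theorem give
$$\lim\frac{\log\delta}M=\sup_v\min_{0\le s\le1}\{s(v-2/b)-\psi^*(v)\}=\min_{0\le s\le1}\{\psi(s)-2s/b\}.$$
This has the form of the soft-covering exponent in [12]. Consequently,
$$\frac{\log(N\delta)}{\log N}\to\min_{0\le s\le1}\{1-2s+b\psi(s)\}.$$
The limit is positive, because $b>c^*$ and $\psi(s)>0$ for $s>0$. Theorem 5.2(b) applies.

Next, $\psi(1)=\log(1+\rho^2)$. If $\psi'(1)\le2\psi(1)$, convexity gives $\psi(s)\ge(2s-1)\psi(1)$ for $s\le1$, so the maximum is attained at $s=1$. Otherwise $(2s-1)/\psi(s)$ has negative derivative at $s=1$, and $c^*>1/\psi(1)$. For fixed $\rho$, the formula for $\psi$ shows that $\psi'(1)\to\infty$ as $p\to0$.

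For $p=1/2$,
$$2(1+\rho^2)\psi'(1)=(1+\rho)^2\log(1+\rho)+(1-\rho)^2\log(1-\rho)\le3\rho^2.$$
Indeed, the middle expression and its derivative vanish at $\rho=0$, and its second derivative is $6+2\log(1-\rho^2)\le6$. Since $(1+\rho^2)\psi(1)\ge\rho^2$, we obtain $\psi'(1)\le\frac32\psi(1)$.

Finally, $T\delta=e^{M\psi(1)}\tilde E\min(1,T/L)$, where $\tilde E$ refers to $P_\rho$ tilted by $L$. Under that law, $M^{-1}\log L\to\psi'(1)$ in probability. If $M\sim\log N/\psi(1)$, then $L/T\to0$ in probability, and the last expectation tends to one. ∎

### A.7. Proof of Corollary 5.5

Let $n_{11}$ count the networks in which both edges of a pair are present, and suppose that $Mp\to0$. Under $P_\rho$, the outcome $(1,1)$ has probability between $\rho p$ and $p$, and its factor in $L$ lies between $\rho/p$ and $1/p$. The outcome $(0,0)$ has probability at least $(1-p)^2$, and its factor lies between $1$ and $1/(1-p)$. For large $N$, therefore,
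$$P_\rho(n_{11}\ge k)\le(Mp)^k,\qquad L\le2p^{-n_{11}}.\tag{A.7}$$
Considering $k$ outcomes $(1,1)$ and $M-k$ outcomes $(0,0)$ also gives, for fixed $k\le M$,
$$\delta\ge(1-o(1))\binom Mk(\rho p)^k\min\{(\rho/p)^k/T,\,1\}.\tag{A.8}$$

*Part (a).* Any $k>1/\alpha$ shows that $\beta^*<\alpha$, and hence that the minimum defining $\beta^*$ is attained. We may decrease $\epsilon$ so that $0<\beta^*-\epsilon$ and $\beta^*+\epsilon<\alpha$. Put
$$d_k(\beta)=\min\{k\beta-1,\ 1-k(\alpha-\beta)\}.$$

For $\beta=\beta^*+\epsilon$, some $d_k(\beta)$ is positive. Using $\lceil N^\beta\rceil$ networks, (A.8) gives $N\delta\ge N^{d_k(\beta)+o(1)}$, and Theorem 5.2(b) applies.

For $\beta=\beta^*-\epsilon$, every $d_k(\beta)$ with $k\ge0$ is negative. If $M\le N^\beta$, then (A.7) gives
$$N\delta^+\le N\sum_{k\ge0}(Mp)^k\min\{2p^{-k}/T,\ (k+1)\,O(\log N)\}.$$
For fixed $k$, the $k$th term contributes at most $N^{d_k(\beta)+o(1)}$. The terms with $k>3/(\alpha-\beta)$ contribute $o(1/N)$ in total. Hence $N\delta^+\log N\to0$, and Theorems 5.1 and 5.3 apply.

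*Part (b).* By (A.7), $\delta\le2/T+2M/T+(Mp)^2=O(M^2/N^2)$. Taking $k=2$ in (A.8) gives a lower bound of the same order. Finally, $\chi\asymp M(a-b)^2/N$, and $\delta+\chi\to0$. ∎
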